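\documentclass[envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,mathrsfs,booktabs}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\PP{\mathscr{P}}
\def\eps{\varepsilon}

\begin{document}

\title{Semidefinite representability of bi-quadratic and polynomial programming over Cartesian products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A {\it standard bi-quadratic program} (StBQP) is a linear program over a cone of copositive tensors. We show that this cone has no semidefinite representation once both simplices have at least two vertices. More generally, for arbitrary infinite closed semialgebraic sets $X$ and $Y$, and degree bounds of at least two in each block, we determine exactly when the polynomials nonnegative on $X\times Y$ form a semidefinite representable cone. All representable cases reduce to matrix inequalities on curves, and we handle these by extending Scheiderer's theorem on curves from scalars to matrices. With three or more such factors there is no representation. For a compact semialgebraic uncertainty set, we also prove that the robustly valid linear matrix inequalities of a given order at least six form a representable cone if and only if the extreme points of its convex hull form a set of dimension at most one.
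\end{abstract}

\section{Introduction}\label{Sec1}
Let $X$ and $Y$ be closed semialgebraic subsets of Euclidean spaces. This paper concerns the problem
\begin{equation}\label{prob}
\begin{array}{rl}
f^{\min}=\inf & f(x,y)\\
{\rm s.t.} & x\in X,~~y\in Y,
\end{array}
\end{equation}
where the polynomial $f$ has degree at most $d$ in $x$ and at most $l$ in $y$. If $\PP_{d,l}(X\times Y)$ is the cone of such polynomials that are nonnegative on $X\times Y$, then
\begin{equation}\label{conic}
f^{\min}=\sup\{\lambda~|~f-\lambda\in\PP_{d,l}(X\times Y)\}.
\end{equation}
When $X$ and $Y$ are the standard simplices $\Delta_n$ and $\Delta_m$, each taken in its affine hull, homogenization identifies this cone with the cone $\mathscr{C}^{d,l}_{n,m}$ of copositive partially symmetric tensors. The case $d=l=2$ is the {\it standard bi-quadratic program} (StBQP) \cite{BLQZ12}, and its cone is written $\mathscr{C}_{n,m}$. See \cite{QCCX25} for recent work on this cone and its dual.

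Extending the work of Bomze and De Klerk \cite{BK02} on one simplex, Ling, He and Qi \cite{LHQ15} replaced $\mathscr{C}_{n,m}$ in \eqref{conic} by polyhedral cones indexed by two integers $s$ and $r$. They bounded the relative error by $(s+r+4)/((s+1)(r+1))$, which gives a polynomial time approximation scheme, and they extended the method to products of more simplices.

For some feasible sets no approximation is needed. A convex set is {\it semidefinite representable} (SDR) if it is a linear image of the solution set of a linear matrix inequality. If the cone in \eqref{conic} is SDR, then one semidefinite program, in which the coefficients of $f$ enter linearly, solves \eqref{prob} for every $f$. We recall three results of this kind.

\begin{theorem}\label{known}
(i) \cite{D62,BKT} The cone of copositive $n\times n$ matrices is SDR if and only if $n\le4$.

(ii) \cite{S18a} The polynomials of degree at most $d$ that are nonnegative on a given semialgebraic set of dimension one form an SDR cone.

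(iii) \cite{CLR80,DS02} The univariate symmetric matrix polynomials of given order and degree that are positive semidefinite on an interval form an SDR cone.
\end{theorem}

Exact formulations are also known for quadratic problems over low-dimensional polytopes \cite{AB10} and for bilinear problems over two balls \cite{H11}. Scheiderer \cite{S18b} found the first obstruction. He expands a supposed certificate at a generic point and compares it with a nonnegative polynomial that is not a sum of squares. Fawzi \cite{F21} used this method for separable states. Applied to Choi's form \cite{C75}, it excludes $\mathscr{C}_{n,m}$ for $n,m\ge3$, while Theorem \ref{known}(i) excludes $\max(n,m)\ge5$. Neither argument decides the smallest cases. In particular, every polynomial of bidegree $(2,2)$ that is nonnegative on $\R\times\R$ is a sum of squares, so a generic point gives no obstruction for $\mathscr{C}_{2,2}$.

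We settle the question for all infinite $X$ and $Y$ and all $d,l\ge2$. For $d=2,3$, let $\kappa_d(X)$ be the least integer $q\ge0$ such that $X$ is the union of finitely many affine subspaces and a semialgebraic set of dimension at most $q$. For $d\ge4$, let $\kappa_d(X)=\dim X$. Theorem \ref{main} states that $\PP_{d,l}(X\times Y)$ is SDR if and only if
\begin{equation}\label{crit}
\min(\dim X,\dim Y)=1\qquad{\rm and}\qquad\kappa_d(X)+\kappa_l(Y)\le1.
\end{equation}
In particular, StBQP has no exact semidefinite formulation even for $n=m=2$.

The necessity of \eqref{crit} rests on two obstructions at boundary points, given in Section \ref{Sec3}. Sufficiency rests on a common extension of parts (ii) and (iii) of Theorem \ref{known} to matrix polynomials on arbitrary curves, given in Section \ref{Sec4}. Section \ref{Sec5} proves the classification and then treats more factors and some problems with a linear block. These include the robust linear matrix inequalities of \cite{BN98}, for which we classify all compact semialgebraic uncertainty sets when the order is at least six.

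We use the following notation. $\Pi_d$ is the space of real polynomials of degree at most $d$, in variables that are clear from the context. For a finite-dimensional space $V$ of polynomials, $\PP(Z,V)$ is the cone of its members that are nonnegative on $Z$. Thus $\PP_{d,l}(X\times Y)=\PP(X\times Y,\Pi_d\otimes\Pi_l)$, and likewise for more factors. For a space $W$ of functions, $\Sigma W^2$ is the set of sums of squares of its members. We write $Q_j={\rm span}\{1,\xi_1,\ldots,\xi_j,|\xi|^2\}$ for $\xi\in\R^j$, so that $Q_1=\Pi_2$. Semialgebraic functions need not be continuous, and Nash means semialgebraic and analytic. Standard facts about them can be found in \cite{BCR98}.

\section{Preliminaries}\label{Sec2}
Representability is preserved by finite intersections, sums, linear images and preimages, closures and dual cones \cite[Sect. 1]{S21}. Lowering a degree bound or omitting a nonempty factor gives a linear section of the cone, so these operations preserve it too. The next criterion is due to Scheiderer \cite[Theorem 3.4]{S18b}. For the form with semialgebraic functions, see \cite{F21} and \cite[Corollary 1.9, Theorem 2.10, Remarks 2.11 and 2.12]{S21}.

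\begin{theorem}\label{sos}
Let $Z$ be semialgebraic, and let $V$ be a finite-dimensional space of polynomials containing $1$. Then $\PP(Z,V)$ is SDR if and only if there is a finite-dimensional space $W$ of semialgebraic functions on $Z$ such that every member of $\PP(Z,V)$, restricted to $Z$, lies in $\Sigma W^2$.
\end{theorem}

We first show that such certificates survive scaling limits.

\begin{lemma}\label{limit}
Let the semialgebraic set $Z\subseteq\R^p\times\R^q$ be invariant under $\delta_\eps(u,v)=(\eps u,v)$ for all $\eps>0$. Let $W$ be a finite-dimensional space of semialgebraic functions on $Z$. Let $W_0$ be the span of those pointwise limits $\lim_{\eps\downarrow0}\eps^{-\alpha}w\circ\delta_\eps$, with $w\in W$ and $\alpha\in\mathbb{Q}$, that are finite everywhere. Then

(i) $W_0$ is spanned by finitely many semialgebraic functions, each positively homogeneous in $u$ of rational degree.

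(ii) If $f_\eps\in\Sigma W^2$ and $f_\eps\circ\delta_\eps\to f$ pointwise as $\eps\downarrow0$, then $f\in\Sigma W_0^2$.

In particular, taking $p=0$, the cone $\Sigma W^2$ is closed under pointwise limits.
\end{lemma}

\begin{proof}
Fix $w\in W$. For each $z$, the function $\eps\mapsto w(\delta_\eps z)$ either vanishes for small $\eps$ or is asymptotic to $c\eps^\alpha$ with $c\ne0$ and $\alpha\in\mathbb{Q}$. It satisfies a nonzero polynomial equation of degree bounded independently of $z$. By the Newton polygon, only finitely many $\alpha$ occur. Let ${\rm ord}\,w$ be the least of them, or $\infty$ if there is none. If it is finite, then ${\rm in}\,w:=\lim\eps^{-{\rm ord}\,w}w\circ\delta_\eps$ is nonzero, semialgebraic and homogeneous in $u$ of degree ${\rm ord}\,w$.

The sets $\{w~|~{\rm ord}\,w\ge\alpha\}$ form a chain of subspaces. Choose a basis of $W$ adapted to this chain, and let $w_1,\ldots,w_r$ be its members of finite order. The functions ${\rm in}\,w_i$ of equal degree are linearly independent by the choice of basis, and those of different degrees are independent by homogeneity. They span $W_0$, which proves (i).

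Put $b_\eps=(\eps^{-{\rm ord}\,w_i}w_i\circ\delta_\eps)_{i\le r}$ and $b_0=({\rm in}\,w_i)_{i\le r}$. There are matrices $G_\eps\succeq0$ such that, for each $z$,
$$f_\eps(\delta_\eps z)=b_\eps(z)^\top G_\eps b_\eps(z)$$
as soon as $\eps$ is so small that the basis members of infinite order vanish at $\delta_\eps z$. Choose $z_1,\ldots,z_r$ such that the vectors $b_0(z_i)$ are independent, and let $B_\eps$ have columns $b_\eps(z_i)$. The matrix $B_\eps^\top G_\eps B_\eps\succeq0$ has bounded diagonal, and $B_\eps$ has an invertible limit. Hence $G_\eps$ is bounded, and any limit point $G$ gives $f=b_0^\top Gb_0$.
\qed\end{proof}

The following proposition combines two known arguments. For $a=0$ it is the generic point argument of \cite{S18b}. For $b=0$ it is due to Bodirsky, Kummer and Thom \cite[Theorem 3.15 and Remark 3.16]{BKT}.

\begin{proposition}\label{rigid}
Let $V\ni1$ be a finite-dimensional space of polynomials in $(x,y)\in\R^a\times\R^b$. Suppose that $V$ is invariant under each scaling $x_i\mapsto\eps x_i$ and under all maps $y\mapsto y_0+\eps y$. If $\PP(\R_+^a\times\R^b,V)$ is SDR, then on $\{x>0\}$ it is contained in $\Sigma W^2$, where $W$ is spanned by finitely many monomials $x^\alpha y^\beta$ with $\alpha\in\mathbb{Q}^a$ and $\beta\in\mathbb{N}^b$.
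\end{proposition}

\begin{proof}
Take $W$ from Theorem \ref{sos} and restrict it to $\{x>0\}$. Apply Lemma \ref{limit} to the scaling of $x_1$, with $f_\eps=f\circ\delta_\eps^{-1}$. It allows us to replace $W$ by a space $M\otimes H$, where $M$ is spanned by finitely many rational powers of $x_1$ and $H$ is a finite-dimensional space of semialgebraic functions of the other variables. For a scaling of those variables we have $(M\otimes H)_0=M\otimes H_0$, because distinct monomials are linearly independent. We may therefore repeat the step for $x_2,\ldots,x_a$, after which $H$ depends only on $y$.

By a translation, we may assume that all members of $H$ are analytic at $y=0$. For the scaling of $y$, the space $H_0$ is then spanned by lowest order Taylor terms, which are polynomials.
\qed\end{proof}

Terms of extreme degree cannot cancel in a sum of squares, also when the exponents are rational. So if $f=\sum h_i^2$, the exponents of each $h_i$ lie in one half of the Newton polytope of $f$.

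\section{Non-representability of copositive tensor cones}\label{Sec3}
Setting one coordinate in each block equal to $1$ identifies $\mathscr{C}_{2,2}$ with $\PP_{2,2}(\R_+\times\R_+)$. The obstruction for this cone is a family of polynomials that tends to a square.

\begin{theorem}\label{square}
The cone $\PP_{2,2}(\R_+\times\R_+)$ is not SDR.
\end{theorem}

\begin{proof}
Let $\ell=2-x-y$ and $\mu=1-3xy+x^2y+xy^2$. The polynomial $\mu(x^2,y^2)$ is Motzkin's, and $\mu\ge0$ on $\R_+^2$ by the inequality of arithmetic and geometric means. For $\gamma>0$, put
\begin{align}
f_\gamma&=\ell^2+2\gamma\ell(1-xy)+\gamma^2\mu\label{fg1}\\
&=\big(\ell+\gamma(1-xy)\big)^2-\gamma^2xy(x-1)(y-1).\label{fg2}
\end{align}
This polynomial has degree two in each variable and total degree three. Let $x,y\ge0$. If $(x-1)(y-1)\le0$, then $f_\gamma\ge0$ by \eqref{fg2}. Otherwise $\ell$ and $1-xy$ have the same sign, and $f_\gamma\ge0$ by \eqref{fg1}.

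Suppose that the cone is SDR. By Proposition \ref{rigid} and the remark after it, there is an integer $N$ such that $f_\gamma\in\Sigma W^2$ for all $\gamma>0$, where
$$W={\rm span}\{x^\alpha y^\beta~|~\alpha,\beta\in\tfrac1N\mathbb{N},~\alpha\le1,~\beta\le1,~\alpha+\beta\le\tfrac32\}.$$
Let $I=\{\ell=0\}\cap\R_+^2$. In the variables $x^{1/N}$ and $y^{1/N}$, the polynomial $\ell$ is irreducible, so it divides every member of $W$ that vanishes on $I$. (Irreducibility is used in the same way for the Horn form in \cite[Example 3.4]{BKT}.) Since $\alpha,\beta\le1$, the quotient is constant. Thus $W=\R\ell\oplus W'$, and the supremum norm on $I$ is a norm on $W'$.

Write $f_\gamma=\sum_{i=1}^r(c_i\ell+\gamma h_i)^2$ with $r=\dim W$, where $c_i\in\R$ and $h_i\in W'$ depend on $\gamma$. On $I$ we have $\sum h_i^2=\mu$, so the $h_i$ stay bounded in $W'$. Moreover $f_\gamma-\gamma^2\sum h_i^2\in\ell W$. Together with \eqref{fg1}, this gives
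$$2\ell(1-xy)+\gamma\Big(\mu-\sum_{i=1}^rh_i^2\Big)\in\ell W.$$
The space $\ell W$ is finite-dimensional, hence closed. Letting $\gamma\downarrow0$ gives $1-xy\in W$. This is false, because $xy$ has total degree two.
\qed\end{proof}

The second obstruction concerns the product of a half-plane and a line.

\begin{theorem}\label{half}
The cone $\PP_{2,2}((\R_+\times\R)\times\R)$ is not SDR.
\end{theorem}

\begin{proof}
Let $(x,y)\in\R_+\times\R$ and $t\in\R$. Put
$$g_1=y+xt,\qquad g_2=yt+x+t,\qquad\nu(t)=(2t-1)(3t-1),\qquad f=g_1^2+g_2^2+x\nu(t).$$
By the Cauchy--Schwarz inequality,
$$(1+t^2)(g_1^2+g_2^2)\ge(g_2-tg_1)^2=\big(x(1-t^2)+t\big)^2\ge4xt(1-t^2).$$
The polynomial $\nu$ is negative only for $1/3<t<1/2$. There $\nu\ge-1/24$ and $g_1^2+g_2^2\ge4x/5$. So $f$ belongs to the cone.

If the cone is SDR, then Proposition \ref{rigid} and the Newton polytope show that $f$ is a sum of squares of functions
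$$h=y(a+bt)+\sum_{0\le\theta\le1}x^\theta\lambda_\theta(t),$$
where the sum is finite and each $\lambda_\theta$ is affine. Consider the curve $\Gamma$ given by $x=t/(t^2-1)$ and $y=-xt$, for $t\in(-1,0)\cup(1,\infty)$. On $\Gamma$ we have $x>0$ and $g_1=g_2=0$, hence $h^2\le x\nu(t)$. At the four ends of $\Gamma$,
$$
\begin{array}{lll}
t\uparrow0,&x\sim|t|:&h=\displaystyle\sum_{0\le\theta<1/2}\lambda_\theta(0)x^\theta+O(x^{1/2}),\\
t\to\infty,&x\sim1/t:&h/t=\lambda_0'-b+\displaystyle\sum_{0<\theta<1/2}\lambda_\theta'x^\theta+O(x^{1/2}),\\
t\downarrow\pm1,~&x\sim\dfrac{1}{2(t\mp1)}:~~&h=(\lambda_1(\pm1)\mp a-b)x+\displaystyle\sum_{1/2<\theta<1}\lambda_\theta(\pm1)x^\theta+O(x^{1/2}).
\end{array}
$$
Each left-hand side is $O(x^{1/2})$, so all displayed coefficients vanish. Hence $\lambda_0=bt$, $\lambda_1=b+at$, and $\lambda_\theta=0$ for $\theta\notin\{0,1/2,1\}$. That is, $h=ag_1+bg_2+\sqrt{x}\,\lambda_{1/2}(t)$.

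Restricting the sum of squares to $\Gamma$ now shows that $\nu$ agrees on an interval with a sum of squares of affine functions of $t$. It then does so everywhere, which contradicts $\nu(2/5)<0$.
\qed\end{proof}

The remaining obstructions follow from classical examples by Scheiderer's method.

\begin{proposition}\label{classical}
None of the following cones is SDR:
$${\rm(i)}~\PP_{2,2}(\R^2\times\R^2),\qquad{\rm(ii)}~\PP_{2,2,2}(\R\times\R\times\R),\qquad{\rm(iii)}~\PP(\R^2\times\R^5,Q_2\otimes\Pi_2).$$
\end{proposition}

\begin{proof}
By Proposition \ref{rigid} with $a=0$, it suffices to find in each cone a polynomial that is not a sum of squares of polynomials. For (i), take the dehomogenized form of Choi \cite{C75},
$$c=x_1^2y_1^2+x_2^2y_2^2+1+2(x_1^2y_2^2+x_2^2+y_1^2)-2(x_1x_2y_1y_2+x_1y_1+x_2y_2).$$
For (ii), take $1+x^2y^2+y^2z^2+z^2x^2-4xyz$, due to Choi and Lam \cite{CL77}.

For (iii), put $b_1=x_1y_2+x_2y_1$, $b_2=\sqrt2x_2y_2$, $b_3=\sqrt2x_1$ and $\tilde c=c+\sum_{i=1}^3(y_{2+i}-b_i)^2$. The part of $\tilde c$ of degree two in $x$ is $|x|^2(y_1^2+3y_2^2+2)$, so $\tilde c$ lies in the cone. It is not a sum of squares, since the substitution $y_{2+i}=b_i$ turns it into $c$.
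\qed\end{proof}

\section{Representation of matrix inequalities on curves}\label{Sec4}
The aim of this section is a matrix version of Theorem \ref{known}(ii). As in \cite{S18a}, we obtain uniform certificates by working over a real closed extension of $\R$ and its ring of finite elements. We remove zeros of the determinant by enlarging a lattice, as is done in the factorization of univariate matrix polynomials (compare \cite{HS19}). We then intersect this lattice with a second one, which accounts for infinitesimal eigenvalues.

Let $C$ be a nonsingular irreducible affine curve over $\R$, and let $\Omega\subseteq C(\R)$ be nonempty, open and semialgebraic. Since $C$ has real points, it stays irreducible over every extension field. Let $R\supseteq\R$ be real closed, and let $\Omega_R\subseteq C(R)$ be the extension of $\Omega$. Put $F=R[\sqrt{-1}]$. The elements of $F$ whose modulus is bounded by an integer form a valuation ring $\mathfrak{o}$ with residue field $\mathbb{C}$. Set
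$$A=F\otimes_\R\R[C],\qquad B=\mathfrak{o}\otimes_\R\R[C],$$
and let $K$ be the fraction field of the Dedekind domain $A$. Conjugation acts on these rings through the coefficients. Taking residues of coefficients gives the {\it reduction} $B\to\mathbb{C}[C]$.

Call an element of $B$ {\it primitive} if its reduction is nonzero. Every nonzero element of $A$ is a positive element of $R$ times a primitive element. Since $\mathbb{C}[C]$ is a domain, inverting the primitive elements of $B$ gives a valuation ring $\mathcal{V}$ of $K$, and $A\cap\mathcal{V}=B$.

We use two facts from commutative algebra. A finitely generated $B$-module that is flat over $\mathfrak{o}$ is finitely presented \cite[Tag 053E]{Stacks}. Such a module $P$ is flat over $B$ if $P\otimes_{\mathfrak{o}}k$ is flat over $B\otimes_{\mathfrak{o}}k$ for the residue field $k$ of every prime ideal of $\mathfrak{o}$ \cite[Theorem 11.3.10]{EGA}.

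\begin{lemma}\label{factor}
Let $M$ be a Hermitian $m\times m$ matrix over $A$ that is positive semidefinite on $\Omega_R$. Then $M=G^*NG$, where $G$ is a matrix over $A$ and $N$ is a Hermitian matrix over $B$ whose reduction is positive definite on $\Omega$.
\end{lemma}

\begin{proof}
We may assume $M\ne0$. Let $E$ be the quotient of $K^m$ by the kernel of $M$, with the nondegenerate Hermitian form $H(v,w)=v^*Mw$. If $H(v,v)\in A$, then $H(v,v)$ is nonnegative on $\Omega_R$ away from the poles of $v$, hence on all of $\Omega_R$.

{\it Step 1.} The form $H$ takes values in $A$ on the image of $A^m$ in $E$. All larger $A$-modules with this property lie in the dual lattice, so there is a maximal one, say $L$. Let $\mathfrak{p}\subset A$ be the ideal of a point of $C(F)$ that is not in $C(R)$ or lies in $\Omega_R$. We claim that the pairing
\begin{equation}\label{pair}
H:~L/\bar{\mathfrak{p}}L\times L/\mathfrak{p}L\to A/\mathfrak{p}
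\end{equation}
is nondegenerate.

Otherwise $H(L,v)\subseteq\mathfrak{p}$ for some $v\in L\setminus\mathfrak{p}L$. Then $H(v,v)\in\mathfrak{p}\bar{\mathfrak{p}}$. For $\mathfrak{p}\ne\bar{\mathfrak{p}}$ this holds because $H(v,v)$ is self-conjugate. For a point of $\Omega_R$ it holds because a nonnegative function has even order there. So $H$ takes values in $A$ on $L+\mathfrak{p}^{-1}v$, contrary to maximality.

{\it Step 2.} Choose an orthogonal basis $(e_i)$ of $E$. After scaling by elements of $R$, we may assume that all $H(e_i,e_i)$ are units of $\mathcal{V}$. Put $\Lambda=\bigoplus\mathcal{V}e_i$ and $P=L\cap\Lambda$. Then $H(P,P)\subseteq B$. Each member of $L$ has a nonzero constant multiple in $\Lambda$, and each member of $\Lambda$ has a primitive multiple in $L$. Thus $FP=L$ and $\mathcal{V}P=\Lambda$.

We show that $P$ is a finitely generated projective $B$-module. Take generators of ${\rm Hom}_A(L,A)$ and a basis of ${\rm Hom}_{\mathcal{V}}(\Lambda,\mathcal{V})$. Multiply the former by nonzero constants and the latter by primitive elements, so that all of them map $L$ into $A$ and $\Lambda$ into $\mathcal{V}$. Together they embed $E$ in some $K^r$ in such a way that $P=E\cap B^r$. Hence $B^r/P$ is torsion-free, and so it is flat over $\mathfrak{o}$.

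By the first fact above, $B^r/P$ is finitely presented. Then $P$ is finitely generated, and by the same fact it is finitely presented. The flatness of $B^r/P$ also shows that each $P\otimes_{\mathfrak{o}}k$ embeds in $k[C]^r$, so it is flat over the Dedekind domain $k[C]$. By the second fact, $P$ is flat over $B$, hence projective.

Write $P$ as the image of an idempotent matrix $T$ acting on $B^s$, and define $N$ by
$$v^*Nw=H(Tv,Tw)+(v-Tv)^*(w-Tw).$$
The map $A^m\to L=FP\subseteq A^s$ is given by a matrix $G$ over $A$ with $TG=G$. Therefore $M=G^*NG$.

{\it Step 3.} Fix $x\in\Omega$, and let $\mathfrak{n}\subset B$ be the ideal of elements whose reduction vanishes at $x$. Both summands defining $N$ are positive semidefinite at $x$, and they remain so after reduction. So it suffices to prove that $H$ is nondegenerate on $P/\mathfrak{n}P$.

Let $\Delta\in B_{\mathfrak{n}}$ be the Gram determinant of a basis of $P_{\mathfrak{n}}$. Since $B_{\mathfrak{n}}\subseteq\mathcal{V}$, this is also a basis of $\Lambda$, and $\Delta$ is a unit of $\mathcal{V}$. The nonzero primes of the ring $FB_{\mathfrak{n}}$ correspond to the points $z\in C(F)$ whose ideals satisfy $\mathfrak{p}\cap B\subseteq\mathfrak{n}$. Such a point is infinitely close to $x$. Indeed, if $g\in\R[C]$ vanishes at $x$ and $g(z)$ is not infinitesimal, then $1-g/g(z)$ lies in $\mathfrak{p}\cap B$ but not in $\mathfrak{n}$. Hence $z\notin C(R)$ or $z\in\Omega_R$, and \eqref{pair} gives $\Delta(z)\ne0$. So $\Delta$ is a unit of $FB_{\mathfrak{n}}$ as well. It follows that $\Delta^{-1}\in FB_{\mathfrak{n}}\cap\mathcal{V}=B_{\mathfrak{n}}$.
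\qed\end{proof}

\begin{theorem}\label{curve}
Let $X\subseteq\R^n$ be semialgebraic with $\dim X\le1$. For all $d$ and $m$, the symmetric $m\times m$ matrices with entries in $\Pi_d$ that are positive semidefinite on $X$ form an SDR cone.
\end{theorem}

\begin{proof}
Homogenizing and replacing $X$ by the closure of $\{(1,x)/|(1,x)|~|~x\in X\}$, we may assume that $X$ is compact. By Puiseux's theorem, each half-branch of $X$ at a point has a parametrization $\gamma(t)$, $t\ge0$, that is Nash at $0$. Then $\gamma(t^2)$ maps a two-sided interval into $X$. Isolated points are covered by constant maps. By compactness, $X$ is therefore a finite union of sets $\gamma([-1,1])$, where each $\gamma:(-2,2)\to X$ is Nash.

Fix one such map, and let $C$ be the normalization of the Zariski closure of its graph. It identifies $(-2,2)$ with an open set $\Omega\subseteq C(\R)$, and $[-1,1]$ with a compact set $S\subset\Omega$. The space $\Pi_d$ pulls back to a finite-dimensional space $V\subset\R[C]$. We claim that there is a finite-dimensional space $W$ of semialgebraic functions on $S$ with this property: every symmetric matrix $M$ over $V$ that is positive semidefinite on $\Omega$ equals $J^\top J$ on $S$, for some matrix $J$ over $W$. The matrices $J^\top J$ form a linear image of a positive semidefinite cone. So the claim expresses the cone in the theorem as a finite intersection of linear preimages of SDR cones.

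Suppose that the claim fails. For each $W$, the counterexamples $M$ form a nonempty semialgebraic set, which shrinks as $W$ grows. By the compactness theorem of model theory, the extensions of all these sets to some real closed field $R\supseteq\R$ have a common element $M$. Thus $M$ is positive semidefinite on $\Omega_R$, but it is not of the form $J^\top J$ with $J$ over $R\otimes W$, for any $W$.

Write $M=G^*NG$ as in Lemma \ref{factor}. Then $N=N_0+\sum_j\eps_jN_j$, where the $\eps_j\in R$ are positive infinitesimals, all $N_j$ are Hermitian matrices over $\mathbb{C}[C]$, and $N_0\succ0$ on $S$. Choose a real $c>0$ such that $cN_0+N_j\succeq0$ on $S$ for all $j$. Then
$$N=\Big(1-c\sum_j\eps_j\Big)N_0+\sum_j\eps_j(cN_0+N_j).$$
The scalar factors are squares in $R$, and the matrices have semialgebraic Hermitian square roots on $S$. Hence $M=J_1^*J_1$ with $J_1$ over $F\otimes W$, for some $W$. As $M$ is real, stacking the real and imaginary parts of $J_1$ gives $M=J^\top J$, a contradiction.
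\qed\end{proof}

\section{Classification of product sets}\label{Sec5}
It remains to pass from arbitrary factors to those of Section \ref{Sec3}. We replace one factor at a time. Let $Z$ be semialgebraic and let $U\ni1$ be a finite-dimensional space of polynomials. Call $(Z,U)$ {\it admissible} if some $e\in U$ is positive on $Z$ and $g/e$ is bounded on $Z$ for every $g\in U$. This holds if $U=\Pi_d$ with $d$ even, if $U=Q_j$, or if $Z$ is compact. It is inherited by products. For compact $X$, let ${\rm ext}\,X$ be the set of extreme points of its convex hull.

\begin{lemma}\label{reduce}
Let $X$ be closed and semialgebraic, let $(Z,U)$ be admissible, and let $j\in\{1,2\}$. If $\PP(X\times Z,\Pi_d\otimes U)$ is SDR, then so is $\PP(D\times Z,V\otimes U)$ in each of the following cases.

(i) $d\ge2$, $\dim X\ge j$, and $(D,V)=(\R^j,\Pi_2)$.

(ii) $d\ge2$, $\kappa_d(X)\ge j$, and $(D,V)=(\R_+\times\R^{j-1},\Pi_2)$.

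(iii) $d=1$, $X$ is compact, $\dim{\rm ext}\,X\ge j$, and $(D,V)=(\R^j,Q_j)$.
\end{lemma}

\begin{proof}
In each case we give a semialgebraic map $\phi:D\to X$. It is specified near $0$ and extended by a constant. We then show that every $g\in\PP(D\times Z,V\otimes U)$ is a pointwise limit of functions of the form
\begin{equation}\label{scheme}
(\xi,z)\mapsto\lim_{\eps\downarrow0}f_\eps(\phi(\eps\xi),z),\qquad f_\eps\in\PP(X\times Z,\Pi_d\otimes U).
\end{equation}
This suffices: pull back the space $W$ of Theorem \ref{sos} by $\phi$, and apply Lemma \ref{limit} to the scaling of $\xi$. When $j=1$, the second coordinates of $\xi$ and $\pi$ below are omitted.

{\it Case (i), and case (ii) with $d\ge4$.} Since $\dim X\ge j$, some affine map $\pi:X\to\R^j$ has a semialgebraic section $s$ near $0$. For (i), take $\phi=s$ and $f_\eps=g(\pi(x)/\eps,z)$. For (ii), take $\phi(\xi)=s(\sqrt{\xi_1},\xi_2)$ and $f_\eps=g(\pi_1(x)^2/\eps,\pi_2(x)/\eps,z)$.

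{\it Case (ii) with $d\le3$.} Let $q=\kappa_d(X)$. Remove from $X$ finitely many affine subspaces contained in it, so that the rest has dimension $q$. Partition the rest into finitely many connected Nash manifolds. By the minimality of $q$, one of them, $S$, has dimension $q$ and an affine hull $L\not\subseteq X$. We use affine coordinates $x=(u,v)$ with $u\in\R^q$, and distinguish two situations.

(a) Suppose that $\dim L=q$. Then $X\cap L$ is a closed proper subset of $L$ with interior points. A semialgebraic set of codimension two does not disconnect $L$, so near some point $X\cap L$ is one side of a Nash hypersurface. Choose coordinates with $L=\{v=0\}$ such that, near $0$, this side is $u_1\ge\psi(u_2,\ldots,u_q)$, where $\psi=O(|u|^2)$. By the {\L}ojasiewicz inequality, there are $c>0$ and an integer $N\ge1$ such that $\max(\psi-u_1,0)^N\le c|v|$ on $X$ near $0$. Put
$$T_\eps x=(u/\eps,\,v/\eps^{N+1}),\qquad\pi(x)=(u_1,u_2),\qquad h(x)=\sum_{i>j}u_i^2+|v|^2.$$
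Let $\phi(\xi)$ be the point of $L$ with $u_1-\psi=\xi_1$, with $u_i=\xi_i$ for $1<i\le j$, and with $u_i=0$ for $i>j$.

(b) Suppose that $\dim L>q$. At a generic point of $S$ the second fundamental form is nonzero, and $X$ coincides with $S$ nearby. So we may assume that near $0$ the set $X$ is a graph $v=\psi(u)$, where $\psi=O(|u|^2)$ and $\psi_1(u_1,0,\ldots,0)=u_1^2+O(|u_1|^3)$. Let $T_\eps$ divide $v_1,u_2,\ldots,u_q$ by $\eps$ and the other coordinates by $\sqrt\eps$. Every limit point of the sets $T_\eps X$ then satisfies $v_1=u_1^2$. Put
$$\pi(x)=(v_1,u_2),\qquad h(x)=u_1^2-v_1+\sum_{i>j}u_i^2+\sum_{i>1}v_i^2,$$
and let $\phi(\xi)$ be the point of the graph with $u=(\sqrt{\xi_1},\xi_2,0,\ldots,0)$.

In both situations, every limit point of the sets $T_\eps X$ as $\eps\downarrow0$ lies in $X_0=\{\pi_1\ge0,~h\ge0\}$. Also, $T_\eps\phi(\eps\xi)$ converges to a point at which $\pi=\xi$ and $h=0$. Finally, the quadratic part of $h$ is the sum of the squares of the coordinates that do not occur in $\pi$. For $\theta>0$, put
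$$G(x,z)=g(\pi(x),z)+\big(\theta(1+|\pi(x)|^2)+h(x)\big)e(z).$$
The quadratic part of $g(\cdot,z)$ is positive semidefinite, because $g(\cdot,z)\ge0$ on a half-space. So the polynomials $G(\cdot,z)/e(z)$ have uniformly bounded coefficients and uniformly positive definite quadratic parts, and they are at least $\theta$ on $X_0$. They are therefore all positive outside a fixed ball and on a fixed neighborhood of $X_0$. Hence $f_\eps(x,z)=G(T_\eps x,z)$ is nonnegative on $X\times Z$ for small $\eps$. The limit \eqref{scheme} is $g+\theta(1+|\xi|^2)e$, and we let $\theta\downarrow0$.

{\it Case (iii).} The support function $\sigma(c)=\max_{x\in X}c^\top x$ is Nash on a dense open semialgebraic set. There $\nabla\sigma(c)\in X$ is the unique maximizer. The closure of the set of these maximizers has support function $\sigma$, so it contains ${\rm ext}\,X$. Hence the Hessian of $\sigma$ has rank at least $j$ at some point $c_0$. Choose $c_1,\ldots,c_j$ orthonormal for this Hessian, and translate $X$ so that $\nabla\sigma(c_0)=0$. With $c(\xi)=c_0+\sum\xi_ic_i$, we have $2\sigma(c(\xi))=|\xi|^2+O(|\xi|^3)$.

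Put $p(x)=(c_i^\top x)_{1\le i\le j}$ and $w(x)=-2c_0^\top x$. Then
$$w(x)\ge2\xi^\top p(x)-2\sigma(c(\xi))\qquad(x\in X),$$
with equality at $\phi(\xi):=\nabla\sigma(c(\xi))$. Thus $p(\phi(\xi))=\xi+O(|\xi|^2)$ and $w(\phi(\xi))=|\xi|^2+O(|\xi|^3)$. Taking $\xi=p$ gives $w\ge|p|^2-O(|p|^3)$ on $X$. Taking $\xi=\tau p$, with a small fixed $\tau>0$, gives $w\ge\tau|p|^2$. So for each $\theta>0$ there is $\rho>0$ such that $(1+\theta+\rho w)w\ge|p|^2$ on $X$.

Write $g=g_0(z)+g_1(z)^\top\xi+g_2(z)|\xi|^2$. Nonnegativity means that $g_0,g_2\ge0$ and $|g_1|^2\le4g_0g_2$. Hence
$$f_\eps=g_0\,(1+\theta+\rho w)+g_1^\top p/\eps+g_2w/\eps^2$$
is nonnegative on $X\times Z$. The limit \eqref{scheme} is $g+\theta g_0$, and we let $\theta\downarrow0$.
\qed\end{proof}

We can now prove the classification.

\begin{theorem}\label{main}
Let $X$ and $Y$ be infinite closed semialgebraic sets, and let $d,l\ge2$. The following are equivalent.

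(i) $\PP_{d,l}(X\times Y)$ is SDR.

(ii) $\min(\dim X,\dim Y)=1$ and $\kappa_d(X)+\kappa_l(Y)\le1$.

(iii) $X\times Y$ is a finite union of products, in each of which one factor is a semialgebraic set of dimension at most one and the other is an affine subspace in a block of degree at most three.
\end{theorem}

\begin{proof}
Assume (i). Rounding $d$ and $l$ down to even numbers preserves (i) and does not change (ii), so we may assume that both factors are admissible. Apply Lemma \ref{reduce} to one factor and then to the other. If both dimensions are at least two, this contradicts Proposition \ref{classical}(i). If both values of $\kappa$ are at least one, it contradicts Theorem \ref{square}. If one value of $\kappa$ is at least two, replace that factor by a half-plane and the other by a line. This contradicts Theorem \ref{half}. Thus (ii) holds.

Assume (ii), and say that $\kappa_l(Y)=0$. As $Y$ is infinite, we have $l\le3$, and $Y$ is a finite union of affine subspaces. If $\dim X=1$, this gives (iii). Otherwise $\dim Y=1$ and $d\le3$, and $X$ is the union of a set $X'$ of dimension at most one and finitely many affine subspaces $L$. The set $X'\times Y$ splits as before, and each $L\times Y$ already has the required form.

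Assume (iii). It suffices to treat one product, say $X'\times\R^p$ with $\dim X'\le1$ and $l\le3$. Then $f\ge0$ means two things. The cubic coefficients of $f(x,\cdot)$ vanish on $X'$, which is a linear condition. The symmetric matrix of order $p+1$ of the remaining quadratic polynomial is positive semidefinite on $X'$, which is an SDR condition by Theorem \ref{curve}. This proves (i).
\qed\end{proof}

Since $\kappa_d(\Delta_n)=n-1$, the tensor cones of \cite{LHQ15} are covered.

\begin{corollary}\label{cop}
The cone $\mathscr{C}^{d,l}_{n,m}$ is not SDR for any $n,m,d,l\ge2$. For $n_1,\ldots,n_k\ge2$, the cone $\PP_{2,\ldots,2}(\Delta_{n_1}\times\cdots\times\Delta_{n_k})$ of the standard multi-quadratic program is SDR if and only if $k=1$ and $n_1\le4$.
\end{corollary}

\begin{proof}
Use Theorem \ref{main}, after omitting all but two factors. For $k=1$, use Theorem \ref{known}(i).
\qed\end{proof}

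We close the section with general products of more factors and with blocks of degree one.

\begin{theorem}\label{multi}
Let $k\ge3$, and let $X_1,\ldots,X_k$ be closed semialgebraic sets. Suppose that, for each $i$, either $d_i\ge2$ and $X_i$ is infinite, or $d_i=1$ and $X_i$ is compact with a convex hull that is not a polytope. Then $\PP_{d_1,\ldots,d_k}(X_1\times\cdots\times X_k)$ is not SDR.
\end{theorem}

\begin{proof}
We may assume that $k=3$ and that all $d_i\le2$. Parts (i) and (iii) of Lemma \ref{reduce}, with $j=1$, replace each factor by $(\R,\Pi_2)$. Now apply Proposition \ref{classical}(ii).
\qed\end{proof}

\begin{theorem}\label{robust}
Let $X\subset\R^n$ be nonempty, compact and semialgebraic.

(i) Let $\mathscr{R}_m(X)$ be the cone of tuples $(A_0,\ldots,A_n)$ of symmetric $m\times m$ matrices such that $A_0+\sum x_iA_i\succeq0$ for all $x\in X$. If $\dim{\rm ext}\,X\le1$, then $\mathscr{R}_m(X)$ is SDR for every $m$. Otherwise it is not SDR for any $m\ge6$.

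(ii) If ${\rm ext}\,X$ is infinite, $l\ge2$, and $Y$ is closed and semialgebraic with $\kappa_l(Y)\ge2$, then $\PP_{1,l}(X\times Y)$ is not SDR.
\end{theorem}

\begin{proof}
The matrix inequality holds on $X$ if and only if it holds on ${\rm ext}\,X$. So the first statement of (i) follows from Theorem \ref{curve}. For $m\ge6$, the cone $\mathscr{R}_m(X)$ has a linear section isomorphic to $\PP_{1,2}(X\times\R^5)$. The second statement then follows from Lemma \ref{reduce}(iii) with $j=2$ and Proposition \ref{classical}(iii).

For (ii), we may assume that $l$ is even. Lemma \ref{reduce} replaces $X$ by a line and $Y$ by a half-plane, both with degree two, and Theorem \ref{half} applies.
\qed\end{proof}

\section{Illustrative examples}\label{Sec6}

\begin{example}
Table \ref{tab} applies Theorem \ref{main} to bi-quadratic problems over common feasible sets. Quadratic problems over each of these sets alone have exact semidefinite formulations, so every negative entry is caused by taking the product.
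\end{example}

\begin{table}[!htb]
\centering
\caption{Whether $\PP_{2,2}(X\times Y)$ is SDR. In each factor $\R^n$, any $n\ge2$ is allowed.}\label{tab}
\begin{tabular}{lcccccc}\toprule
&$\dim$&$\kappa_2$&$\R$&$\R^n$&segment, circle&triangle, disc, $2$-sphere\\\midrule
$\R$&1&0&yes&yes&yes&no\\
$\R^n$&$n$&0&yes&no&yes&no\\
segment, circle&1&1&yes&yes&no&no\\
triangle, disc, $2$-sphere&2&2&no&no&no&no\\\bottomrule
\end{tabular}
\end{table}

\begin{example}
A fixed level of the polyhedral hierarchy of \cite{LHQ15}, or of a sum of squares hierarchy, replaces $\mathscr{C}_{2,2}$ in \eqref{conic} by an SDR subcone $\mathscr{K}$. If this gave the right value for every $f$, then $\mathscr{C}_{2,2}$ would be the closure of $\mathscr{K}+\R_+1$, and hence SDR. So every such level fails on some instance with $n=m=2$.
\end{example}

\begin{example}
The parametrization $(1-t^2,2t)/(1+t^2)$, $t\ge0$, identifies the affine functions nonnegative on a half-disc with the quadratics nonnegative on $\R_+$. By Theorem \ref{square}, bilinear programming over two half-discs has no exact semidefinite formulation. On the other hand, nonnegativity of an affine function on a disc is a matrix inequality of order two. By Theorem \ref{robust}(i), bilinear programming over the product of a disc and any compact semialgebraic planar set has such a formulation.
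\end{example}

\section{Conclusions}
For products of at least two infinite closed semialgebraic sets, with degree at least two in each block, we have determined when the cone of nonnegative polynomials is semidefinite representable. This happens only for two factors, and only when the problem splits into matrix inequalities on curves. In particular, no single semidefinite program can replace the approximation hierarchies for StBQP when $n,m\ge2$.

Two limitations remain. The proof of Theorem \ref{curve} gives no bound on the size of the representation. The case of two factors with a block of degree one is classified only in the situations covered by Theorem \ref{robust}.

\end{document}
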